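\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent\emph{Proof:}}{\hfill$\Box$\medskip}
\newcommand{\eps}{\varepsilon}

\title{Latency and Bandwidth of Irregular All-to-all Exchange\\ on Metric Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many communication rounds are needed to carry out an
irregular all-to-all exchange at nearly optimal bandwidth. There are
$p$ one-ported processors, and sending $m$ units from $u$ to $v$ takes
time $\alpha+\beta_{uv}m$, where the $\beta_{uv}$ form a metric.
Blocks may be cut, combined and forwarded, but not coded, and
schedules are computed in advance. Let $B$ be the linear programming
lower bound on the time of the given exchange when $\alpha=0$. An
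exchange is $k$-sparse if its nonempty blocks can be assigned to their
senders or receivers with at most $k$ blocks per processor; the number
of partners of a processor is not restricted. We show that every
$k$-sparse exchange can be done in time
$(1+\eps)B+O_\eps(k+\log p)\alpha$. We also show that every exchange
can be done in time $O(\kappa B+\alpha p^{1/\kappa}\log^{10}p)$ for
each integer $1\leq\kappa\leq\log p$. With $R\leq k/16$ rounds, some
$k$-sparse exchanges need time $\Omega(B\log p/\log(2R))$, already on
a homogeneous network. This matches the second bound once $R$ exceeds
a fixed power of $\log p$. The worst-case bandwidth cost thus has a
threshold at $\Theta(k)$ rounds.
\end{abstract}

\section{Introduction}

In an irregular all-to-all exchange, each processor has a private
block of data for each of some other processors, and the blocks may
have any sizes. This is the operation \texttt{MPI\_Alltoallv}, and
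gather, scatter and neighborhood exchanges are special cases. Sending
every block directly costs a start-up for each partner. Combining
blocks saves start-ups, but the same data are then transmitted several
times. One would like to know for which exchanges both costs can be
kept small, and what must be paid for the others.

For gather and scatter on a homogeneous network,
Tr\"aff~\cite{Traff17} showed that there is little conflict: trees
adapted to the block sizes give $O(\log p)$ start-ups and a
transmission time linear in the amount of data. He later studied
optimal trees, also with costs that depend on the pair of
processors~\cite{Traff19}. For the regular all-to-all exchange the
conflict is real. The radix-$r$ algorithms of Bruck et
al.~\cite{Bruck97} use about $r\log_r p$ rounds and lose a factor of
about $\log_r p$ in bandwidth, and two-phase routing~\cite{Valiant82}
carries this behavior over to irregular exchanges on homogeneous
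networks. For heterogeneous networks, Legrand, Marchal and
Robert~\cite{Legrand05} compute the optimal throughput of scatter and
all-to-all operations by linear programming; see
also~\cite{Beaumont04}. Their periodic schedules apply to arbitrary
graphs, but the resulting bound on the number of rounds is polynomial
in $p$. Yang~\cite{Yang27} characterizes the optimal bandwidth of the
common collectives in a model with link capacities, and names
simultaneous optimality in delay as a next step. Message combining for
sparse exchanges has been developed for isomorphic
neighborhoods~\cite{Traff16} and for clustered
systems~\cite{Collom23}. Replacing the high-degree nodes of a sparse
pattern by trees of helpers is an idea used by Avin, Mondal and
Schmid~\cite{Avin20}, and arboricity governs the running times of
Augustine et al.~\cite{Augustine19} for short messages.

We consider fully connected, one-ported networks whose costs per unit
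$\beta_{uv}$ form a metric. Examples are homogeneous networks,
hierarchies of clusters, and processors with interfaces of different
speeds. Contention on shared links is not modeled. We compare with a
lower bound $B$ that is specific to the network and to the block
sizes. The relevant parameter of the communication pattern turns out
to be its \emph{sparsity} $k$: each nonempty block is to be owned by
its sender or its receiver, and no processor may own more than $k$
blocks. Up to a constant factor, the least such $k$ is the arboricity
of the pattern. Gather and scatter have $k=1$, planar patterns have
$k\leq 6$, and $k$ simultaneous gathers to different roots are
$k$-sparse.

In Section~\ref{sec:sparse} we show that $O_\eps(k+\log p)$ rounds
suffice for transmission time $(1+\eps)B$. Linear time with
logarithmically many start-ups thus extends from the star pattern
of~\cite{Traff17} to all patterns of sparsity $O(\log p)$, on all
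metric networks. In Section~\ref{sec:dense} we show that, for any
pattern, $R$ rounds suffice for transmission time
$O(B\log p/\log R)$ if $R\leq p$ is at least a fixed power of
$\log p$. In Section~\ref{sec:lower} we show that this loss cannot be
avoided in the worst case once $R\leq k/16$.

Unlike the algorithms of~\cite{Traff17}, ours are not distributed.
They assume that all block sizes are known when the schedule is made,
as for an exchange that is planned once and executed many times. They
also cut blocks, and the constant hidden in $O_\eps$ is large.

\section{Problem and algorithm}
\label{sec:sparse}

There are $p\geq2$ processors, and $\log$ means $\log_2$. A message of
$m$ units from $u$ to $v$ takes time $\alpha+\beta_{uv}m$. The
\emph{distances} $\beta_{uv}$ are positive and symmetric, and satisfy
the triangle inequality. A message occupies the sending port of $u$
and the receiving port of $v$, and a port handles one message at a
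time. In the \emph{full-duplex} model a processor has one port of each
kind. In the \emph{half-duplex} model a single port serves both
purposes. All results hold in both models.

An \emph{exchange} has, for some ordered pairs $(s,t)$ with $s\neq t$,
a \emph{block} of positive size to be moved from $s$ to $t$. Data are
arbitrarily divisible and are not coded. The exchange is
\emph{$k$-sparse} if each block can be given one of its two ends as
\emph{owner} such that no processor owns more than $k$ blocks. A
\emph{round} is a set of messages that use disjoint ports, and its
\emph{transmission time} is the largest $\beta_{uv}m$ among them. A
schedule of $R$ rounds with total transmission time $T$ takes time
$R\alpha+T$. Our schedules do not depend on $\alpha$, so if start-up
times vary, $\alpha$ can be read as their maximum.

A \emph{flow} distributes each block over simple paths from its source
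to its target. The \emph{load} $\ell(u,v)$ of an ordered pair is
$\beta_{uv}$ times the amount sent from $u$ to $v$. The load of a port
or processor is the sum over the pairs that use it. Let $\|\ell\|$ be
the least $b$ such that every port has load at most $b$ and, for every
set $S$ of ports, the pairs with both ports in $S$ have total load at
most $b\lfloor|S|/2\rfloor$. This is at most $3/2$ times the largest
port load. Define
\[
B=\min\{\|\ell\| : \ell\text{ is the load of a flow}\}.
\]
At any moment at most $\lfloor|S|/2\rfloor$ messages are under way
inside $S$. Hence every schedule, whether or not it proceeds in
rounds, takes time at least $B$. An optimal flow can be found in
polynomial time by linear programming~\cite{Padberg82}. On a
homogeneous full-duplex network, $B$ is $\beta$ times the largest
amount that a processor has to send or to receive.

We use one result on edge coloring. An integer vector $\ell$ describes
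a multigraph on the ports, whose fractional chromatic index is
$\|\ell\|$~\cite{Edmonds65}. Its edges can be partitioned in
polynomial time into $\|\ell\|+O(\sqrt{\|\ell\|})$
matchings~\cite{Sanders08,Scheide10}.

For the rest of the section, fix a $k$-sparse exchange and an optimal
flow with load $\ell^*$, and choose the unit of time so that $B=1$.
Let $1/\eps\geq2$ be an integer, and put
\[
\eta=\eps^2,\quad G=1/\eta,\quad K=2^G,\quad W=2^{1/\eps^3},\quad
\delta=\eta^2,\quad\theta=\delta/K.
\]
Constants in $O(\cdot)$ are absolute, and $O_\eps(\cdot)$ hides a
factor $2^{O(1/\eps^3)}$.

We call a load $\ell$ \emph{close} if every port has load at most
$1+O(\eps)$ and $\ell(u,v)\leq\ell^*(u,v)+O(\eta)$ for all pairs.
Multiplying by $1+O(\eta)$, or adding load $O(\eta)$ at each
processor, preserves closeness. A close load satisfies
$\|\ell\|\leq1+O(\eps)$. Indeed, for $|S|>1/\eps$ the constraint for
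$S$ follows from the port loads. For smaller $S$, the excess over
$\ell^*$ inside $S$ is $O(\eta|S|^2)=O(\eps|S|)$.

The optimal flow may have long paths and processors with many
partners. We will replace it by routes of the following kind. The
blocks are cut into finitely many pieces, and each piece gets a walk
from its source to its target as its \emph{route}. Each hop of a route
is labeled \emph{trunk} or \emph{thin}. A \emph{link} is an ordered
pair of processors together with a label with which it is used.

\begin{lemma}
\label{lem:schedule}
Suppose that the load of the routes is close, that each processor is
on at most $\Delta$ trunk links and $k\Delta$ thin links, and that
each route has at most $\Delta\log p$ trunk hops and $\Delta$ thin
hops. Then the exchange can be done in
$O(\Delta^2(k+\log p)/\eps^3)$ rounds with transmission time
$1+O(\eps)$.
\end{lemma}

\begin{proof}
Let $\gamma=\eta/\Delta$. Time is divided into periods, and $k$
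periods form a cycle. A trunk link with load $\lambda$ gets
$\lceil\lambda/\gamma\rceil$ slots in each period. A thin link with
load $\lambda$ gets $\lceil k\lambda/\gamma\rceil$ slots in each
cycle.

To spread the thin slots over the cycle, view them as edges of a
bipartite multigraph between senders and receivers. At each vertex,
list the edges with those of the same link consecutive, and cut the
list into groups of $k$. By K\"onig's theorem the edges can be
$k$-colored so that no group repeats a color. Use the colors as
periods. In any period, a link with load $\lambda$ now has at most
$\lambda/\gamma+3$ slots, and a port with load $\lambda$ has at most
$\lambda/\gamma+2\Delta+2$. So $\gamma$ times the vector of slot
counts is close, and the slots of a period can be partitioned into
$(1+O(\eps))/\gamma$ rounds.

Cut each piece into $q=\lceil\Delta(\log p+2k)/\eps\rceil$ equal
slices, release one slice per period, and allow each slot transmission
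time $\gamma/q$. A slice crosses a trunk hop in one period. A slice
that arrives at a thin hop crosses it during the next cycle, and moves
on exactly $2k$ periods after its arrival. Each hop of each route is
then reached by at most one slice per period. A trunk link with load
$\lambda$ therefore needs time at most $\lambda/q$ per period, and a
thin link at most $k\lambda/q$ per cycle, which their slots provide.
All slices arrive within $(1+\eps)q$ periods.
\end{proof}

The first step towards such routes is to cut the paths of the flow at
geometrically spaced distances from their ends. Data belonging to
different paths will be regrouped only at the cuts. The cuts are so
far apart that regrouping adds little load.

Divide each block $(s,t)$ into $G$ equal \emph{parts}, each using a
$1/G$ fraction of the flow of the block. Give the parts as their
\emph{scales} the $G$ smallest powers of two that are at least
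$\beta_{st}/2$ (negative exponents are allowed). A scale $x$ then
satisfies $2x/K<\beta_{st}\leq2x$. A part of size $m$ and scale $x$ is
\emph{light} if $mx\leq\theta/k$, \emph{heavy} if $mx>\delta$, and
\emph{medium} otherwise.

Consider a path of length $\Lambda$ from $s$ to $t$, and choose $\xi$
uniformly in $[1/2,1)$. A random choice for a path means that its flow
is divided accordingly, so that loads are expectations. For
$y\leq\Lambda$, the \emph{checkpoint} $s_y$ is the last processor at
distance at most $\xi y$ from $s$ along the path. Likewise, $t_y$ is
the first processor at distance at most $\xi y$ from $t$ along the
path. Note that $t_y\neq s$. If $v$ is entered by a hop of length $d$
and the rest of the path has length $a$, then
\begin{equation}
\label{eq:check}
y\Pr[t_y=v]=2\,\bigl|[a,a+d)\cap[y/2,y)\bigr|.
\end{equation}
The sum of this over all powers of two $y$ is at most $2d$. The same
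holds for $s_y$ and the hop leaving $v$.

Let the path belong to a part of scale $x$. If $\Lambda>2x$, replace
the portion from $s_x$ to $t_x$ by a single hop, which has length at
most $4x$. Then cut the path at $s_y$ and $t_y$ for
$y=x/K,x/K^2,\ldots$ into the following \emph{segments}, almost all of
which consist of a single processor.
\begin{itemize}
\item From $t_y$ to $t_{y/K}$: an \emph{in-segment} at $t$ of scale $y$.
\item From $s_{y/K}$ to $s_y$: an \emph{out-segment} at $s$ of scale $y$.
\item From $s_{x/K}$ to $t_{x/K}$: a \emph{middle segment} of scale $x$.
\end{itemize}
Paths of light parts are not cut on the side of the owner. If the
owner is $s$, everything up to $t_{x/K}$ is one in-segment at $t$ of
scale $x$. If the owner is $t$, everything from $s_{x/K}$ on is one
out-segment at $s$ of scale $x$.

A segment of scale $y$ has length at most $6y$. An in- or out-segment
at $z$ has an \emph{outer} end within distance $2y$ of $z$ and an
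\emph{inner} end within distance $y/K$ of $z$. Both ends of a middle
segment are inner, and lie within distance $y/K$ of $s$ and $t$,
respectively. For each unit of flow on a segment of scale $y$ we place
a \emph{charge} of $y$ on an outer end and of $y/K$ on an inner end.
The charges will pay for the regrouping.

\begin{lemma}
\label{lem:charge}
The load of the segments is close, and the total charge on each
processor is $O(\eta)$.
\end{lemma}

\begin{proof}
The exponents of the scales of the $G$ parts of a block are distinct
modulo $G$, so a power of two $y$ is used for the checkpoints of at
most one of them. Weight each checkpoint $s_y$ or $t_y$ by $y$ times
its flow. By~(\ref{eq:check}), the total weight at $v$ is at most
$2/G$ times the load of $v$ under $\ell^*$, which is $O(\eta)$. The
replacement hops add at most four times this weight to the load of
$v$, and the charges at checkpoints are at most twice this weight. The
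only other charges are those on owners of light parts, at most
$kG\cdot\theta/k\leq\eta$ per processor.
\end{proof}

Segments may still have many hops. Skipping processors makes the hops
of the remaining ones longer, so the processors must take turns.

\begin{lemma}
\label{lem:short}
Let $Q$ be a simple path of length $\Lambda$, let $\sigma_1>0$, and
put $\tau=\eps\sigma_1/W$. Let $L(v)$ be the total length of the hops
of $Q$ at $v$. Let $I(v)$ be $1$ if $v$ is an end of $Q$ and $0$
otherwise, and put $E(v)=\eta L(v)+\sigma_1I(v)$. There is a randomly
chosen walk with the same ends as $Q$, of length at most $3\Lambda$
and with $O(1+\Lambda/\tau)$ hops, such that in expectation and for
one unit of flow:
\begin{enumerate}
\item each processor $v$ is visited $O(L(v)/\tau+I(v))$ times;
\item each port of $v$ has at most $1+2\eps$ times its load under $Q$,
  plus $O(E(v))$;
\item each pair $(u,v)$ has at most its load under $Q$, plus
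  $O(E(u)+E(v))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lay out $Q$ on the interval $[0,\Lambda]$. Choose
$\sigma\in[\sigma_1/W,\sigma_1]$ with density $1/(\sigma\ln W)$, and
then a grid of spacing $\sigma$ with uniform offset. A hop is
\emph{long} if its length exceeds $\eps\sigma$. Any other hop is
\emph{marked} if it contains a grid point. The walk takes the long and
marked hops in their order on $Q$, the long hops forwards and the
marked hops \emph{backwards}. It joins them to each other and to the
ends of $Q$ by direct hops, called \emph{bridges}.

A bridge spans a stretch without grid points and at most two marked
hops, so its length is at most $(1+2\eps)\sigma\leq2\sigma$. Each hop
of $Q$ is spanned at most three times. There are $O(1+\Lambda/\tau)$
long or marked hops, and a hop of length $d$ is one of them with
probability at most $d/\tau$. This proves the bounds on length, hops
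and visits.

Consider a hop $(u,v)$ of length $d$, and condition on $\sigma$. If
the hop is long, it puts load $d$ on its two ports, as it did in $Q$.
Otherwise it is marked with probability $d/\sigma$, and then a bridge
enters $v$ and a bridge leaves $u$. These use the same two ports, with
expected load at most $(1+2\eps)d$ on each.

There are three other contributions to port loads. Taking this hop
backwards has expected load at most
$\int_{d/\eps}^\infty d^2/(\sigma^2\ln W)\,d\sigma=O(\eta d)$. A
bridge next to this hop when it is long has expected load at most
$\int_0^{d/\eps}2/\ln W\,d\sigma=O(\eta d)$. A bridge at an end of $Q$
has load at most $2\sigma_1$. This proves the second claim.

These three estimates also prove the third claim, except for bridges
between two marked hops. Such a bridge from $u$ to $v$ requires that
the hop leaving $u$, of length $d$, and the hop entering $v$, of
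length $d'\leq\eps\sigma$, contain consecutive grid points. Pairs of
consecutive grid points at distance $\sigma$ occur with density at
most $1/(\sigma^2\ln W)$. Multiplied by the bridge length, this is at
most $2/(\sigma\ln W)\leq2\eps/(d'\ln W)$. Integrating over the two
hops gives expected load at most $2\eps d/\ln W=O(\eta L(u))$.
\end{proof}

To select few walks we use the rounding argument of Beck and
Fiala~\cite{Beck81}, which was applied to routing by Karp et
al.~\cite{Karp87}.

\begin{lemma}
\label{lem:round}
Let finitely many random vectors be given, each with finitely many
values, all nonnegative and with coordinate sum at most $d$. One can
select a value of each so that every coordinate of the sum exceeds its
expectation by at most $2d$.
\end{lemma}

\begin{proof}
Treat the probabilities as variables, and suppose that $F>0$ of them
are fractional. At most $F/2$ of the random vectors have a fractional
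variable. Fewer than $F/2$ coordinates have coefficients that sum to
more than $2d$ over the fractional variables. We can therefore move
the fractional variables until one becomes $0$ or $1$, keeping all
total probabilities and these coordinates fixed. Repeat. Once a
coordinate is no longer kept fixed, it can grow by at most $2d$.
\end{proof}

The in-segments of one scale at one processor form a \emph{class}, and
so do the out-segments. The middle segments of one part also form a
class. The \emph{volume} $V$ of a class is its total flow. An in- or
out-class of scale $y$ is \emph{active} if $Vy>\theta$. Each active
class and each middle class gets $n=\lceil Vy/\delta\rceil$
\emph{lanes} of \emph{width} $w=V/n$. The single lane of a medium part
is \emph{thin}, and all other lanes are \emph{trunk} lanes. We always
have $wy\leq\delta$. Moreover $wy>\delta/2$ if $n\geq2$, $wy>\theta$
for a trunk lane, and $wy>\theta/k$ for a thin lane.

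\begin{lemma}
\label{lem:lanes}
Each lane can be given a walk with $O_\eps(1)$ hops, whose ends obey
the distance bounds for the segments of its class, such that the
following holds. If each lane carries its width, the load is close and
the total charge on each processor is $O(\eta)$. Each processor is
visited $O_\eps(1)$ times by trunk lanes and $O_\eps(k)$ times by thin
lanes.
\end{lemma}

\begin{proof}
For a lane of scale $y$, draw a segment of its class in proportion to
flow, and apply Lemma~\ref{lem:short} with $\sigma_1=y/K$, so that
$\tau=\eps y/(KW)$. Form the vector that lists the resulting port
loads, pair loads and charges, and for each processor $w\tau$ times
its number of visits. The coordinate sum is $O(wy)=O(\delta)$.

By Lemma~\ref{lem:charge}, the sum of $E(v)$ over all segments,
weighted by flow, is $O(\eta)$ for each $v$. So in expectation the
total load is close, the charges are $O(\eta)$, and each visit
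coordinate is $O(1)$. Lemma~\ref{lem:round} preserves these bounds.
Finally, a visit contributes at least $\eps\theta/(KW)$ for a trunk
lane and at least $\eps\theta/(kKW)$ for a thin lane.
\end{proof}

It remains to connect the lanes. A lane may carry any data, not only
those of the path from which it was drawn.

\begin{lemma}
\label{lem:routes}
There are routes as required in Lemma~\ref{lem:schedule} with
$\Delta=O_\eps(1)$.
\end{lemma}

\begin{proof}
Each medium or heavy part is divided equally among its middle lanes.
We describe how data reach a target $z$ from the ends of middle lanes
and from the sources that own light parts. The construction on the
side of the sources is the mirror image. Hops of a lane have the label
of the lane, and hops from a processor to itself are omitted.

Fix $z$ and one of the $G$ residues of the exponents of the scales.
Let $V_y$ be the volume of the in-class of scale $y$ at $z$, and call
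$y$ active if this class is. An \emph{item} is an amount of data with
a \emph{radius} $a$, located within distance $2a$ of $z$. The initial
items are the following.
\begin{itemize}
\item The data on a middle lane of scale $x$ with target $z$. They are
  located at the end of the lane and have radius $x/K$.
\item A light part of scale $x$ with target $z$ that is owned by its
  source. It is located at the source and has radius $x$.
\end{itemize}
The initial items of radius at least $y$ have total size $V_y$. For
all items, including those created below, size times radius will be at
most $2\theta$.

\emph{Assignment.} Go through the active scales $y$ in decreasing
order. The unassigned items of radius at least $y$ have total size
$V_y=nw$. Lay them out on an interval, divide it into $n$ subintervals
of length $w$, one per lane, and assign each item to the lane in whose
subinterval it starts. If $n=1$, the content of the lane is $w$.
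Otherwise it differs from $w$ by at most $2\theta/y<4w/K$. In both
cases it lies between $w/2$ and $(1+4/K)w\leq2w$. The content becomes
a new item of radius $y/K$ at the inner end of the lane. The items
left at the end are assigned to $z$, which we treat as a lane of scale
$0$. The outer end of a lane, or $z$ itself, is its \emph{entry}.
Since $4/K=O(\eta)$, the load on the lanes stays close.

An item of radius $a$ goes to the largest active scale not exceeding
$a$. Hence, if it is assigned to a lane of scale $y<a$, then
\begin{equation}
\label{eq:inactive}
aV_a\leq\theta.
\end{equation}
We now bring the items to their entries with additional load $O(\eta)$
per processor. Each hop from an item of radius $a$ will lead to a
processor within distance $2a$ of $z$, and so has length at most $4a$.

\emph{Items from trunk lanes.} These take one trunk hop to the entry.
The load of the hop is at most $8\theta$, and at most eight times the
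charge of the lane end from which it starts.

Consider a receiving lane of scale $y$ and width $w$. Its items of
radius $y$ cause load at most $8wy$ together, which is eight times the
charge of its entry. Those that come from trunk lanes have size more
than $\theta/(2Ky)$, so there are at most $4K^2$ of them. At most one
item of radius $a>y$ comes from a trunk lane. To see this, note that a
class of scale $Ka$ with two or more lanes has volume more than
$\delta/(Ka)$. Its items would give $aV_a>\theta$, contrary
to~(\ref{eq:inactive}). This excludes heavy parts, and leaves only the
next active scale above $y$, provided that it has a single lane. The
load of this one item is at most $8\theta$, which is less than eight
times the charge of the entry if $y>0$.

The trunk lanes now form a tree with root $z$, which may be deep. We
shorten it by the usual centroid method. Let $c$ be the deepest node
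whose subtree contains more than half of the nodes. Unless $c$ is the
root, make it a child of the root. Recurse in the subtrees of the
children of $c$ and of the other children of the root, each of which
has at most half of the nodes. There are $O_\eps(p)$ trunk lanes, so
the depth becomes $O_\eps(\log p)$. Nodes are only reattached to
ancestors, so contents do not grow and the bound $4a$ on hop lengths
remains valid. Each node gains at most one child, which adds load at
most $8\theta$ at its entry.

\emph{Items from thin lanes with radius $y$.} These take one thin hop
to the entry. Their load is covered by the charges in the same way.
Each has size more than $\theta/(kKy)$, so a lane receives at most
$2kK^2$ of them.

\emph{The remaining items.} For each lane, form two lists sorted by
increasing radius. The first holds its items from thin lanes with
radius larger than $y$, and the second its light parts. The
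\emph{weight} of an item is size times radius in a first list, and
$\theta/k$ in a second list. Weights lie between $\theta/(kK)$ and
$\theta$, and are at least size times radius.

Cut each list into consecutive groups $1,2,\ldots$ of weight in
$[\theta,2\theta)$, the last group possibly lighter. From each group
but the last choose one item, whose location is the \emph{host} of the
group. Items of group $1$ take a thin hop to the entry, and items of
group $i+1$ take a thin hop to host $i$. Host $i\geq2$ forwards what
it receives to host $\lfloor i/2\rfloor$, and host $1$ forwards to the
entry, by trunk hops.

The thin hop of an item has load at most four times its weight. A
group thus causes load at most $8\theta$ and at most $2kK$ thin links
at its receiver. The trunk hop from a host of radius $a$ carries only
initial items of radius at least $a$. If $a>y$, its load is at most
$4\theta$ by~(\ref{eq:inactive}). If $a=y$, which happens only in
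second lists, its load is at most $8wy\leq8\delta$. So a host gets
load $O(\theta)$ in a first list and $O(\delta)$ in a second list, and
the entry gets $O(\theta+wy)$.

We choose the hosts of all lists, for all processors and both sides,
together. The total weight located at a processor is $O(\eta)$ in
first lists, because there the weights are charges. In second lists it
is at most $G\theta$, because a processor owns at most $kG$ parts.
Choose the item of each group in proportion to weight, and apply
Lemma~\ref{lem:round} to the numbers of host roles. Every processor is
then a host $O(\eta/\theta)$ times in first lists and $O(G)$ times in
second lists. Its load as a host is $O(\eta+G\delta)=O(\eta)$, and so
is its load as a sender of listed items.

\emph{Totals.} All other added load is bounded by a constant times the
charges, except for $O(\theta)$ at $z$ for each of its $2G$ lanes of
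scale $0$. The total load is therefore close. Each processor has
$O_\eps(1)$ roles as a host, as a lane of scale $0$, or on a trunk
lane. Each role gives it $O_\eps(1)$ trunk links and $O_\eps(k)$ thin
links. Thin lanes and its own light parts give it another $O_\eps(k)$
thin links. A route has at most one thin lane and two other thin hops.
Since there are $O_\eps(p)$ hosts, a route passes $O_\eps(\log p)$
hosts and trunk lanes.
\end{proof}

The first main result follows from Lemmas~\ref{lem:schedule}
and~\ref{lem:routes} after rescaling $\eps$.

\begin{theorem}
\label{thm:sparse}
Let $0<\eps\leq1$. On any one-ported metric network with $p$
processors, every $k$-sparse exchange of divisible blocks has a
schedule with transmission time at most $(1+\eps)B$ and at most
$C_\eps(k+\log p)$ rounds, where $C_\eps=2^{O(1/\eps^3)}$. For fixed
$\eps$, the schedule can be computed in polynomial time from the
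rational block sizes and distances.
\end{theorem}

For the last statement, only the distributions in
Lemma~\ref{lem:lanes} need comment. The class volumes depend only on
the input. For each lane, list all walks that meet the bounds on hops,
length and ends; there are $p^{O_\eps(1)}$ of them. The required
bounds on expectations form a linear program in the probabilities of
these walks, and the proof shows that it is feasible. Any solution can
be used in the remaining steps.

\section{Exchanges in fewer rounds}
\label{sec:dense}

When fewer than about $k$ rounds are available, we first reroute the
blocks over a sparse pattern and then apply
Theorem~\ref{thm:sparse}. An ordinary spanner~\cite{Althofer93} keeps
the routes short, but can send most of the data through a few
processors. The next lemma also bounds the traffic at each vertex.
Spanners with congestion guarantees are studied
in~\cite{Busch24,Chuzhoy25}, and the passage from costs to congestion
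by a minimax argument follows R\"acke~\cite{Racke08}. We call a graph
$d$-sparse if its edges can be given owners among their ends, with at
most $d$ edges per vertex.

\begin{lemma}
\label{lem:spanner}
Let $\Gamma$ be a simple graph on at most $p$ vertices, with positive
edge weights that differ by a factor of at most $p^{O(1)}$. Let $V(v)$
be the weighted degree of $v$, and let $\kappa\geq1$ be an integer.
The weight of each edge can be distributed over paths of at most
$2\kappa-1$ edges between its ends, such that the paths form an
$O(p^{1/\kappa}\log^8p)$-sparse subgraph and the paths containing any
$v$ have total weight $O(\kappa)V(v)$.
\end{lemma}

\begin{proof}
First consider an unweighted, $d$-sparse graph with $n$ vertices, $h$
edges and minimum degree at least $d/2$. Draw
$N=\lceil Cnp^{1/\kappa}\log p\rceil$ edges independently and
uniformly, for a large constant $C$. Since $h\geq nd/4$, with
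probability more than $1/2$ the sample is $O(N/n)$-sparse.

Fix a vertex set $Z$. Call an edge \emph{open} if it avoids $Z$ and
its ends are not yet joined by a path of at most $2\kappa-1$ drawn
edges that avoids $Z$. The edges that are open when drawn form a graph
of girth more than $2\kappa$. By the Moore bound there are at most
$n^{1+1/\kappa}+n\leq N/8$ of them. As long as more than $h/4$ edges
are open, each draw is open with probability more than $1/4$. By the
Chernoff bound, more than $h/4$ edges are open at the end with
probability at most $e^{-N/32}<4^{-n}$. So there is an
$O(N/n)$-sparse sample that leaves at most $h/4$ edges open for every
$Z$.

Now route edges one at a time on paths of at most $2\kappa-1$ edges of
this sample, for as long as possible. Always avoid the set $Z$ of
vertices $v$ that already lie on $16\kappa\deg(v)$ paths. A path has
at most $2\kappa$ vertices, so the degrees in $Z$ sum to at most
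$h/8$. At the end every unrouted edge meets $Z$ or is open. Hence at
least half of the edges have been routed.

Next consider any unweighted graph, and start with $d=p$. Apply this
step to the largest subgraph of minimum degree at least $d/2$, and
delete the routed edges. After $O(\log p)$ repetitions that subgraph
is empty. The remaining graph is then $d/2$-sparse, and we halve $d$.
After $O(\log^2p)$ steps in all, every edge is routed in an
$O(p^{1/\kappa}\log^3p)$-sparse subgraph, with
$O(\kappa\log^2p)\deg(v)$ paths through each $v$.

Return to $\Gamma$, ignoring isolated vertices. Choose one path of at
most $2\kappa-1$ edges for each edge, and let $F(v)$ be the weight
routed through $v$. Call the choice \emph{good} if the paths form an
$O(p^{1/\kappa}\log^5p)$-sparse subgraph and
$F(v)=O(\kappa\log^2p)V(v)$ for all $v$.

Let prices $c_v\geq0$ with $\sum_vc_vV(v)=1$ be given. Raise each
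$c_v$ to at least $1/(pV(v))$, which at most doubles this sum.
Partition the edges $uv$ according to the integer parts of the
logarithms of their weight and of $\max(c_u,c_v)$. There are
$O(\log^2p)$ sets, and routing each as an unweighted graph gives a
good choice. Every vertex on the path for $uv$ has price at most
$2\max(c_u,c_v)$. Hence
$\sum_vc_vF(v)\leq4\kappa\sum_vc_vV(v)\leq8\kappa$, and the bound
$8\kappa$ holds for the original prices too.

By the minimax theorem, there is a distribution on good choices under
which $F(v)$ has expectation at most $8\kappa V(v)$ for every $v$. By
the Chernoff bound, the average of $O(\log^3p)$ independent choices
has $F(v)\leq16\kappa V(v)$ for all $v$ with positive probability.
This average is the required routing.
\end{proof}

We apply the lemma separately to blocks of about the same length.
There can be many different lengths, so we also contract distances
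that are negligible at the length considered.

\begin{lemma}
\label{lem:reroute}
The blocks of any exchange on a metric network can be distributed over
routes of at most $2\kappa+3$ hops with the following property. The
exchange $X'$ in which each processor sends to each other processor
the total amount routed over that hop is
$O(p^{1/\kappa}\log^9p)$-sparse, and its lower bound is
$B(X')=O(\kappa B)$.
\end{lemma}

\begin{proof}
Let $B=1$. An optimal flow has total load at most $p$, so every block
satisfies $m\beta_{st}\leq p$. Take a minimum spanning tree of the
metric and root it. Each edge on the tree path from $s$ to $t$ has
length at most $\beta_{st}$. A centroid decomposition gives each
processor $O(\log p)$ centroids, such that any two processors have a
common centroid on their tree path. A \emph{tree move} goes through
this centroid. It has at most two hops and is no longer than the tree
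path. All tree moves together use an $O(\log p)$-sparse set of pairs.

Blocks with $m\beta_{st}\leq p^{-3}$ are sent by tree moves, with
total load at most $1$. Group the other blocks by the power of two $x$
with $x\leq\beta_{st}<2x$, and consider one group. A \emph{cell} is a
component formed by the tree edges of length at most $x/p^4$, and its
\emph{leader} is its topmost vertex. A block goes by a tree move from
$s$ to the leader of $s$, and at the end by a tree move from the
leader of $t$ to $t$. These moves have length at most $x/p^3$, so
their total load over all groups is at most $2$.

Let $\Gamma_x$ be the graph on the leaders in which the weight of an
edge is the total size of the blocks of the group between the two
cells. The weights differ by a factor of at most $2p^6$. Between
leaders we use the paths of Lemma~\ref{lem:spanner} for $\Gamma_x$.

For the sparsity, note that each edge of $\Gamma_x$ lies within a
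component formed by the tree edges shorter than $2x$. Let the topmost
vertex of such a component own no edge, which gives every other leader
at most one more. Every other leader has a tree edge to its parent of
length between $x/p^4$ and $2x$. For a given processor this happens
for $O(\log p)$ values of $x$. Thus $X'$ is
$O(p^{1/\kappa}\log^9p)$-sparse.

It remains to give a flow for $X'$. The hops of tree moves are taken
directly. For a hop from $u$ to $v$ in $\Gamma_x$, consider the paths
of the original optimal flow that belong to blocks of the group and
have an end in the cell of $u$. Their total flow is $V(u)$. Choose one
in proportion to flow, and likewise choose one for $v$. Go from $u$ to
that end of the first path, and follow the path to its checkpoint
$s_x$ or $t_x$ on this side. Jump to the corresponding checkpoint of
the second path, follow that path to its end in the cell of $v$, and
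go to $v$. The jump has length at most $5x$.

By Lemma~\ref{lem:spanner}, each end of an original path is used by
$O(\kappa)$ times the flow of the path. Following the paths therefore
puts load $O(\kappa)$ on each processor. By~(\ref{eq:check}), so do
the jumps. The hops within cells have length at most $x/p^3$ and total
load $O(\kappa)$. Hence $B(X')=O(\kappa)$.
\end{proof}

Cut the data on each route into $\kappa$ equal slices and pipeline
them, in $3\kappa+2$ steps. Each step is an exchange contained in
$X'/\kappa$. By Theorem~\ref{thm:sparse} with $\eps=1$, a step needs
transmission time $O(B)$ and $O(p^{1/\kappa}\log^9p)$ rounds. This
gives the second main result.

\begin{theorem}
\label{thm:dense}
Let $1\leq\kappa\leq\log p$ be an integer. On any one-ported metric
network with $p$ processors, every exchange of divisible blocks has a
schedule with transmission time $O(\kappa B)$ and
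$O(p^{1/\kappa}\log^{10}p)$ rounds.
\end{theorem}

\section{A lower bound}
\label{sec:lower}

The term $\log p$ in Theorem~\ref{thm:sparse} is needed already for a
gather, since the largest number of sources from which a processor
holds data can at most double in a round. We now show by counting that
the term $k$ is needed, and that the full loss of
Theorem~\ref{thm:dense} occurs already a constant factor below it.

\begin{theorem}
\label{thm:lower}
For all sufficiently large $p$ and $16\leq k\leq p$, there is a
$k$-sparse exchange on the homogeneous network with the following
property. For every integer $2\leq D\leq k/8$, any schedule without
coding in which each processor has at most $D$ partners takes time at
least $B\log p/(14\log D)$, even if $\alpha=0$.
\end{theorem}

\begin{proof}
Let $\beta=1$. Take $k$ independent random permutations $\pi_i$, and
let $s$ send one unit to $\pi_i(s)$ for each $i$. Units with the same
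ends form one block, and units with $\pi_i(s)=s$ need not be sent. The
exchange is $k$-sparse. Direct routing gives port loads at most $2k$,
so $B\leq3k$.

Fix $D$ and a graph of maximum degree $D$ on the processors, and put
$h=\lfloor\log p/(2\log D)\rfloor$. Call a unit \emph{near} if its
ends are fewer than $h$ edges apart in this graph. At most
$D^h\leq\sqrt p$ targets are near to any source. For one permutation,
$n$ given units are all near with probability at most
$p^{n/2}(p-n)!/p!\leq(e/\sqrt p)^n$. So at least half of the $kp$
units are near with probability at most $2^{kp}(e/\sqrt p)^{kp/2}$.
There are at most $p^{pD}\leq p^{kp/8}$ graphs for each $D$. The sum
over all $D$ and all graphs is at most $k(4ep^{-1/4})^{kp/2}<1$. We
can thus fix permutations for which fewer than half of the units are
near in every case.

Apply this to the graph of partners of a schedule. At least $kp/2$
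units of data make at least $h$ hops each, and at most $p$ messages
are under way at a time. The time is therefore at least
$kh/2\geq hB/6$. It is also at least $B$, and
$\max(1,h/6)\geq(h+1)/7\geq\log p/(14\log D)$.
\end{proof}

In $R$ rounds a processor has at most $2R$ partners. Taking
$\kappa=\lceil2\log p/\log R\rceil$ in Theorem~\ref{thm:dense}, the
three theorems combine as follows.

\begin{corollary}
For $k\leq p$, let $\rho(p,k,R)$ be the worst ratio to $B$ of the best
transmission time with $R$ rounds, over all $k$-sparse exchanges on
one-ported metric networks with $p$ processors. There is a constant
$C$ such that for all sufficiently large $p$,
\begin{align*}
\rho(p,k,R)&\leq1+\eps &&\text{if }R\geq C_\eps(k+\log p),\\
\rho(p,k,R)&=\Theta(\log p/\log R) &&\text{if }C\log^{20}p\leq R\leq k/16.
\end{align*}
\end{corollary}

\section{Conclusion}

On one-ported metric networks, the sparsity of an irregular exchange
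determines, in the worst case, how many rounds are needed for nearly
optimal bandwidth. With $O_\eps(k+\log p)$ rounds the loss is
$1+\eps$. With at most $k/16$ rounds, but at least polylogarithmically
many, the worst-case loss is of the same order as for the radix
algorithms for the dense, regular exchange on a homogeneous network.

We have not implemented the algorithms, and do not claim that they are
practical with the present constants. It remains open whether $C_\eps$
can be made polynomial in $1/\eps$, and whether the schedules can be
constructed in a distributed way from local block sizes, as the gather
trees of~\cite{Traff17} can.

\end{document}
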